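# Existence of Self-Transition Nodes Characterizes Linear Value Decomposition in One-step Partially Observable Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A value decomposition method that is refitted on its own $\epsilon$-greedy data moves along a transition diagram of greedy policies, and it can rest only at a self-transition node (STN). A common remedy for non-optimal STNs is to enlarge the class of joint Q value functions. We prove that under partial observability such an enlargement can leave no STN at all. We study exact least-squares fits in one-step tasks, for any tabular architecture that satisfies the Individual-Global-Max principle, has a state-dependent bias and can copy its own entries. Linear value decomposition has an STN in every such task. If agents have at least three actions and the architecture can represent even one non-additive function, then an explicit task has no STN at any sufficiently small exploration rate. For non-additive monotonic mixers, every exploration rate in $(0,1)$ fails once there are enough actions. With two actions, the diagram of QMIX can be the best-response diagram of any general-sum game without ties, whatever the expected team payoff is.

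## 1. Introduction

In cooperative multi-agent reinforcement learning, value decomposition trains local utilities through a joint Q value function and then lets each agent act greedily on its own utility. Linear value decomposition (LVD) adds the utilities (Sunehag et al., 2017). Monotonic value decomposition (MVD) passes them through a state-conditioned mixer (Rashid et al., 2018). QPLEX aims to represent every function allowed by the Individual-Global-Max (IGM) principle (Wang et al., 2021a). Each step in this sequence was motivated by the limited capacity of the previous one.

Wan et al. (2022) observed that under $\epsilon$-greedy visitation the fitted function depends on the current greedy action. Refitting therefore defines a transition diagram, whose self-transition nodes (STNs) are the possible outcomes of training. They asked how to make the optimal node the only STN, and they argued that LVD and MVD have the same fitted function. Tao et al. (2026) extended the analysis to richer architectures. Both analyses treat the payoff table as known to every agent's utility. Related work is discussed in Appendix A.

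Here we ask a prior question: which architectures have an STN at all when the mixer, or a teammate, knows something that an agent does not? In the least-squares model, and with at least three actions, the answer is LVD and nothing larger. The capacity that is added to remove bad STNs can remove every STN, even when the reward depends on only one agent's action.

We make three contributions. All concern exact least-squares fits in one-step tasks, with the tabular architectures of Definition 1.

1. We show that with at least three actions, every non-additive IGM architecture has no STN in an explicit task when $\epsilon$ is small enough (Theorem 1). LVD always has one.
2. For non-additive monotonic mixers we obtain the same failure at every $\epsilon\in(0,1)$, given enough actions (Theorem 2). With two actions, QMIX can reproduce the best-response diagram of any general-sum game without ties (Theorem 3).
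3. We show that for small $\epsilon$ the failure occurs in broad families of tasks, both for unrestricted monotonic mixing and for the complete representation (Propositions 2 and 3).

## 2. Preliminaries

### 2.1. One-step Dec-POMDP

There are $n$ agents, each with the action set $U=\{1,\dots,m\}$. An *information structure* is a finite state set $S$ with an observation map $z^a$ for each agent $a$. An agent is *blind* if its map is constant. A *task* adds a full-support distribution $p$ on $S$ and a true Q value $\mathcal Q(s,u)$ for $u\in U^n$.

A *node* $g$ is a deterministic decentralized policy. Thus $g^a(s)\in U$ depends on $s$ only through $z^a(s)$. Given $s$, the $\epsilon$-greedy policy $\pi_g$ draws the agents' actions independently. Agent $a$ plays $g^a(s)$, its *incumbent* action, with probability $w$, and each other action with probability $\eta$, where
$$\eta=\epsilon/m,\qquad w=1-(m-1)\eta .$$

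### 2.2. Architectures and Self-Transition Nodes

A *fit* is a pair $(Q,h)$ of a joint Q value function $Q:S\times U^n\to\mathbb R$ and a node $h$, its greedy policy. As usual in this analysis, utilities and hypernetwork outputs are treated as free tables.

**Definition 1 (Architecture).** Fix $n$ and $m$. An architecture assigns a set of fits to every information structure, with three properties.

- *IGM.* $Q(s,h(s))=\max_u Q(s,u)$ for every $s$.
- *Bias.* Adding any function $V(s)$ to $Q$ gives a fit with the same $h$.
- *Copying.* Let $(Q,h)$ be a fit on $(S,z)$, and let $h'$ be a node on another structure $(S',z')$. Let $\alpha:S'\to S$ be such that $z'^a(s)=z'^a(t)$ implies $z^a(\alpha s)=z^a(\alpha t)$ for each $a$. Let $\psi^a_s:U\to U$ depend on $s$ only through $z'^a(s)$, with $\psi^a_s(h'^a(s))=h^a(\alpha s)$. Then $(Q',h')$ is a fit, where
$$Q'(s,u)=Q\big(\alpha s,\psi^1_s(u^1),\dots,\psi^n_s(u^n)\big).$$

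Copying says that states and actions may be renamed, duplicated or dropped. It may not give an agent new information, and it must keep the greedy entry.

A *monotonic architecture* is specified by a collection of sets $H$ of coordinatewise non-decreasing functions on $\mathbb R^n$. Its fits are
$$Q(s,u)=f_s\big(\mathcal U^1(z^1(s),u^1),\dots,\mathcal U^n(z^n(s),u^n)\big)+V(s),\tag{1}$$
where all $f_s$ lie in one set $H$, and $h$ is any greedy policy of the utilities $\mathcal U^a$. The choice of $H$ represents shared parameters, and the choice of $f_s$ represents a hypernetwork. Copying holds because one can copy the utilities and the mixers.

We use the following special cases.

- *LVD* has only the mixer $f(x)=\sum_a x_a$.
- *Ideal QMIX* has a single set $H$, containing all non-decreasing functions.
- A monotonic architecture is *QMIX-like* if its fits include all those of the form $\sum_a\omega_a(s)\,\mathcal U^a+V(s)$ with $\omega_a(s)\ge0$. This is the MVD of Wan et al. (2022). The QMIX network qualifies, since large hidden biases keep its activations in their linear range.
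- The *complete architecture* consists of all pairs that satisfy IGM. It satisfies Definition 1 but is not monotonic. It is the closure of tabular QPLEX.

**Definition 2 (Additivity).** A fit is additive if $Q(s,u)=V(s)+\sum_aA^a(z^a(s),u^a)$ for some functions $V$ and $A^a$. An architecture is non-additive if it has a fit that is not additive.

By IGM, the additive fits are exactly the fits of LVD.

**Definition 3 (STN).** For nodes $g$ and $h$, let
$$\Lambda(g,h)=\inf_{Q:\ (Q,h)\text{ is a fit}}\ \mathbb E_{s\sim p,\ u\sim\pi_g}\big(\mathcal Q(s,u)-Q(s,u)\big)^2 .\tag{2}$$
The diagram has a transition $g\to h$ when $h$ minimizes $\Lambda(g,\cdot)$. A node $g$ is an STN when $g\to g$.

Ties count in favor of an STN. So when there is no STN, the greedy policy changes at every refit, however ties are broken.

The quantity $\sqrt{\Lambda(g,h)}$ is a distance from $\mathcal Q$ to a set, so it is continuous in $\mathcal Q$. Hence, for fixed $\epsilon$, the absence of an STN survives every sufficiently small change of the payoffs.

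## 3. Investigation of the Existence of STNs

### 3.1. LVD Always Has an STN

The following is a version with private observations of the closed forms of Wang et al. (2021b) and Wan et al. (2022). We include it for comparison.

**Proposition 1.** Let $\epsilon\in(0,1)$. Under LVD, every node that maximizes $\mathbb E_{\pi_g}\mathcal Q$ is an STN. In particular, every one-step task has an STN.

The proof is in Appendix B. An LVD transition is a simultaneous best response in a team game, and that game has a potential.

### 3.2. No Larger Architecture Does

Define the *trap task* $\mathcal T(a,L)$ as follows. The state $s$ is uniform on $\{1,\dots,m\}$. Agent $a$ is blind, and every other agent observes $s$. The payoff is
$$\mathcal Q(s,u)=-L\cdot\mathbb 1[u^a=s].\tag{3}$$
Thus one of agent $a$'s actions is a hidden trap, and the actions of the other agents are irrelevant.

**Theorem 1.** Let $m\ge3$. For every non-additive architecture there are an agent $a$ and a number $L_0$ with the following property. For each $L\ge L_0$ there is $\epsilon_0>0$ such that $\mathcal T(a,L)$ has no STN for any $\epsilon\in(0,\epsilon_0)$.

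**Corollary 1.** For $m\ge3$, LVD is the largest architecture that has an STN in every one-step task at every $\epsilon\in(0,1)$.

The proof is in Appendix C. For small $\epsilon$, the loss mainly compares the incumbent with each of its $m-1$ alternatives. The state in which the incumbent is the trap enters all of these comparisons, while any other state enters only one. An architecture that can react to the state therefore prefers to rank the incumbent low, and IGM then forces the greedy policy to change.

All nodes of the trap task have the same value, but this is inessential. A small bonus on one action makes it strictly optimal and still leaves no STN.

The condition $m\ge3$ cannot be dropped. With one agent and two actions, $\Lambda(g,h)$ does not depend on $g$, so an STN always exists.

## 4. STNs of MVD and of the Complete Representation

### 4.1. Monotonic Mixers under Any Exploration Rate

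For monotonic architectures, the exploration rate need not be small.

**Theorem 2.** Consider a monotonic architecture that is non-additive for some number of actions.

(a) For every $\epsilon\in(0,1)$ there is $m_0$ such that, for every $m\ge m_0$, some task with $2^m$ states has no STN.

(b) For every $m\ge2$ and $\epsilon\in(0,1]$, there is a task with two states in which every transition leads to a node that plays the action with the strictly lowest expected payoff.

In both tasks the payoff depends on the action of one blind agent only.

The proof is in Appendix D. It rests on a property shared by all non-additive mixers: between two actions with equal means, they can be made to prefer the one whose advantage is positively skewed.

Uniform visitation ($\epsilon=1$) trivially restores the existence of an STN. Part (b) shows that it does not make the STN correct.

### 4.2. QMIX Realizes Every General-sum Game with Two Actions

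Let $U=\{-1,+1\}$. Call $b:U^n\to U^n$ a *best-response map* if $b^a(g)$ does not depend on $g^a$ for any $a$. These are exactly the simultaneous best-response maps of general-sum games without ties.

**Theorem 3.** Let $m=2$ and $\epsilon\in(0,1)$. Let $b$ be any best-response map, and let $\bar Q:U^n\to\mathbb R$ be any table. There is a task with $2n+1$ states and blind agents such that:

- the expected payoff of each joint action $u$ is $\bar Q(u)$;
- under every QMIX-like architecture, the only transition from $g$ is $g\to b(g)$.

The proof is in Appendix E. Each agent attends to the states in which its own action has large stakes. The agents then behave as if they had different payoffs.

With blind agents, the diagram of LVD depends on $\bar Q$ alone, whereas $\bar Q$ does not constrain the diagram of QMIX. The identity between LVD and MVD in Wan et al. (2022) absorbs the weights $\omega_a(s)$ into the utilities. That step is unavailable when the utilities do not observe $s$.

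### 4.3. Tasks without an STN Are Common

For the two most expressive architectures, no special construction is needed. The proofs are in Appendix F.

**Proposition 2.** Let $m\ge3$ and let all agents be blind. Let the state be a payoff table whose $m^n$ entries are i.i.d. from a non-constant law with finite support. Then ideal QMIX has no STN for all sufficiently small $\epsilon$.

**Proposition 3.** Let $n,m\ge2$, and fix any task. Under the complete architecture and for all sufficiently small $\epsilon$, every STN $g$ satisfies
$$\mathcal Q(s,g(s))\ge\mathcal Q(s,u)$$
for every state $s$ and every $u$ that shares at least one coordinate with $g(s)$.

So the complete architecture can rest only at a policy from which no agent would deviate even after seeing the state. If the task has no such policy, there is no STN for small $\epsilon$.

## 5. One-step Matrix Games

The following examples are exact calculations.

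**A hidden trap.** For QMIX-like architectures the constants in Theorem 1 are mild. The task $\mathcal T(a,L)$ has no STN for any $m\ge3$, $L>0$ and $\epsilon\in(0,1/2]$ (Appendix F.3).

Take $m=3$, $L=40$ and $\epsilon=0.2$, and add a bonus of $1$ to action 1. LVD moves to action 1 at once and stays there. No QMIX-like architecture has an STN.

**A cycle through the worst action.** Take two blind agents with actions $\pm1$, $\epsilon=0.2$, and five equally likely states with payoffs
$$\pm75u^1+1.25\,u^1u^2,\qquad \pm75u^2-1.25\,u^1u^2,\qquad 5(u^1+u^2).$$
The expected payoff is $u^1+u^2$, so LVD moves to $(+,+)$ from every node. This is the task of Appendix E for matching pennies. Every QMIX-like architecture follows the cycle
$$(+,+)\to(+,-)\to(-,-)\to(-,+)\to(+,+).$$

## 6. Conclusion

For least-squares fits with at least three actions, the guaranteed existence of an STN singles out LVD among IGM architectures. LVD can have non-optimal STNs, and every larger architecture can have none. Enlarging the representation therefore cannot, by itself, make the optimal node the unique STN in all partially observable tasks.

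The results have limits. They concern exact fits, and gradient descent may stop at a local minimum instead. They do not cover methods that change the loss or the target, such as QTRAN, WQMIX and GVR. The thresholds $\epsilon_0$ and $m_0$ depend on the architecture. We do not know whether Theorem 2(a) extends to all non-monotonic architectures.

## A. Related Work

### A.1. Fixed Points of Value Decomposition

The transition diagram is due to Wan et al. (2022), and IGM to Son et al. (2019). Rashid et al. (2020) studied QMIX as a least-squares projection under full observability. Wang et al. (2021b) derived the LVD projection and showed that its iteration can diverge off-policy. Tao et al. (2026) distinguish weakly and strongly stable points, and Definition 3 follows their weak notion. They exhibit non-optimal stable points of QPLEX, and games in which the optimum is unstable for WQMIX. These are statements about particular methods, whereas Theorem 1 covers every architecture in Definition 1.

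Approximate value iteration and Q-learning with greedy or $\epsilon$-greedy policies can lack fixed points (de Farias and Van Roy, 2000; Perkins and Pendrith, 2002). Those examples are sequential. Ours have no bootstrapping, and the state distribution is fixed.

### A.2. State Information in Centralized Training

State-based critics can bias policy gradients (Baisero and Amato, 2022). Hong et al. (2022) showed that IGM decomposition loses information under partial observability. Marchesini et al. (2024) proved that state-conditioned QMIX and QPLEX retain IGM after the state is averaged out, and concluded that the state introduces no bias. Their result concerns the function that is represented. Ours concerns the greedy policy that the loss selects, so the two are compatible.

For one blind agent with two actions and payoff difference $\Delta$, QMIX chooses by the sign of $\mathbb E[\Delta|\Delta|]$. This is an instance of the regret criterion of Loomes and Sugden (1982). Theorem 3 is in the spirit of McGarvey's (1953) construction of arbitrary majority relations. Proposition 1 uses the potential argument of Monderer and Shapley (1996).

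## B. The Loss under $\epsilon$-greedy Visitation

Write $r=\mathcal Q-Q$. Optimizing the bias turns the loss in (2) into $\mathbb E_s\mathrm{Var}_{\pi_g}\,r(s,\cdot)$. We repeatedly use the identity
$$\mathrm{Var}_\pi X=\sum_{\{u,v\}}\pi(u)\pi(v)\,(X(u)-X(v))^2,\tag{4}$$
where the sum is over unordered pairs.

### B.1. Proof of Proposition 1

Fix $g$ and put $c^a(z,k)=\mathbb E_{\pi_g}[\mathcal Q\mid z^a(s)=z,\ u^a=k]$. By moving constants into $V$, we may center each $A^a(z,\cdot)$ under agent $a$'s exploration distribution. Given $s$, the terms $A^a$ are then independent and have mean zero. The loss equals
$$\mathbb E_s\mathrm{Var}_{\pi_g}\mathcal Q+\sum_a\mathbb E\big[(A^a)^2-2c^aA^a\big].$$
It is minimized when $A^a(z,\cdot)$ is the centered version of $c^a(z,\cdot)$.

Changing agent $a$'s action at observation $z$ from $i$ to $k$ changes $\mathbb E_{\pi_g}\mathcal Q$ by
$$(1-\epsilon)\Pr[z^a=z]\,\big(c^a(z,k)-c^a(z,i)\big).$$
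So if $g$ maximizes $\mathbb E_{\pi_g}\mathcal Q$, it is greedy for the minimizing fit. ∎

### B.2. Small Exploration Rates

Define the first-order loss
$$\ell_g(Q)=\sum_s p(s)\sum_{u\sim g(s)}\big(r(s,u)-r(s,g(s))\big)^2,$$
where $u\sim g(s)$ means that the two joint actions differ in exactly one coordinate.

**Lemma 1.** Let $\ell^*=\inf\{\ell_g(Q):(Q,g)\text{ is a fit}\}$. If some fit $(Q',h)$ has $\ell_g(Q')<\ell^*$, then $g$ is not an STN for all sufficiently small $\epsilon$.

*Proof.* In (4), keep only the pairs $\{g(s),u\}$ with $u\sim g(s)$. This gives $\Lambda(g,g)\ge w^{2n-1}\eta\,\ell^*$. For $Q'$, choose the bias so that $r(s,g(s))=0$. This gives $\Lambda(g,h)\le\eta\,\ell_g(Q')+O(\eta^2)$. Finally, $w\to1$ as $\epsilon\to0$. ∎

## C. Proof of Theorem 1

### C.1. Reduction

For a fit $(Q,h)$, put $D^a(s,u)=Q(s,(h^a(s),u^{-a}))-Q(s,u)$.

**Lemma 2.** If a fit is not additive, there are an agent $a$, states $s_1,s_2$ with $z^a(s_1)=z^a(s_2)$, and joint actions $v_1,v_2$ with $v_1^a=v_2^a$, such that
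$$D_1:=D^a(s_1,v_1)>D^a(s_2,v_2)=:D_2 .$$

*Proof.* Otherwise each $D^a$ is a function of $(z^a(s),u^a)$. Replace the coordinates of $u$ by those of $h(s)$ one at a time. This gives $Q(s,u)=Q(s,h(s))-\sum_aD^a(z^a(s),u^a)$, which is additive. ∎

Fix a non-additive fit $(Q^\circ,h^\circ)$ and the data of Lemma 2, and consider $\mathcal T(a,L)$. There are finitely many nodes, so it suffices to treat one node $g$. Write $i=g^a$.

For a table $T=(T_s(k))_{s,k\in U}$ and $j\ne k$, define
$$\Gamma_{jk}(T)=2L(d_k-d_j)-\sum_sd_s^2,\qquad d_s=T_s(j)-T_s(k).$$
This is symmetric in $j$ and $k$. By (3), the squared errors of the differences $d_s$ sum to $2L^2-\Gamma_{jk}(T)$.

Given $Q$, let $T_s(k)=Q(s,(k,g^{-a}(s)))$. Then
$$m\,\ell_g(Q)=2(m-1)L^2-\sum_{k\ne i}\Gamma_{ik}(T)+C(Q).\tag{5}$$
Here $C(Q)\ge0$ collects the deviations of the other agents. It does not depend on $L$, and it vanishes if $Q$ does not depend on $u^{-a}$.

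Let $\Gamma^*$ be the supremum of $\sum_{k\ne i}\Gamma_{ik}(T)$ over fits $(Q,g)$. By Lemma 1 and (5), it suffices to find a fit with
$$\sum_{k\ne i}\Gamma_{ik}(T)-C(Q)>\Gamma^*.\tag{6}$$

For any fit $(Q,h)$ on the information structure of the trap task, put
$$\delta_s^k=Q(s,h(s))-Q(s,(k,h^{-a}(s))).$$
IGM gives $\delta^k_s\ge0$. When $h=g$,
$$\Gamma_{ik}=2L(\delta^k_k-\delta^k_i)-\sum_s(\delta^k_s)^2 .\tag{7}$$

Let $\mathcal P$ be the set of pairs $(\delta_s^k,\delta_t^k)$ with $\delta_s^k\le\delta_t^k$, over all such fits and all $k,s,t$. It does not depend on $L$ or $g$. We distinguish two cases.

### C.2. Some Pair in $\mathcal P$ Has Unequal Entries

Define
$$\gamma(\delta,\delta')=2L(\delta'-\delta)-\delta'^2-(m-1)\delta^2,\qquad G=\sup_{\mathcal P}\gamma\le L^2 .$$
For all large $L$ we have $G>0$. Fix such an $L$.

Take a fit $(Q,g)$ and $k\ne i$, and let $\mu_k=\min_s\delta^k_s$. Then $(\mu_k,\delta_k^k)\in\mathcal P$. Since $x^2-y^2\ge(x-y)^2$ for $x\ge y\ge0$, equation (7) gives
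$$\Gamma_{ik}\le\gamma(\mu_k,\delta_k^k)-\sum_{s\ne k}\big((\delta_s^k)^2-\mu_k^2\big)\le G-\sum_{s\ne k}(\delta^k_s-\mu_k)^2 .\tag{8}$$
Hence $\Gamma^*\le(m-1)G$.

**Suppose $\Gamma^*<(m-1)G$.** Choose a pair $(\delta,\delta')=(\delta^k_s,\delta^k_t)$, coming from a fit $(Q,h)$, with $(m-1)\gamma(\delta,\delta')>\Gamma^*$. Copy this fit as follows.

- Send state $i$ to $t$, and every other state to $s$.
- Send agent $a$'s action $i$ to $k$, and its other actions to $h^a$. Its new greedy action is any action other than $i$.
- Send all actions of each other agent to that agent's greedy action in the image state.

The new fit has $C=0$. For every $j\ne i$, the difference $T(j)-T(i)$ equals $\delta'$ in state $i$ and $\delta$ in all other states. So $\Gamma_{ij}=\gamma(\delta,\delta')$ for every $j\ne i$, and (6) holds.

**Suppose $\Gamma^*=(m-1)G$.** Take a sequence of fits $(Q,g)$ along which $\Gamma_{ik}\to G$ for every $k\ne i$. By (8), $\delta_s^k-\mu_k\to0$ whenever $s\ne k$. For distinct $j,k\ne i$, direct expansion gives
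$$\Gamma_{jk}-\Gamma_{ij}-\Gamma_{ik}=2\sum_s\delta^j_s\delta^k_s-2L(\delta^j_k-\delta^j_i)-2L(\delta^k_j-\delta^k_i).$$
The first term on the right is nonnegative, and the other two tend to zero. So $\Gamma_{jk}\ge2G-o(1)$.

Fix $k\ne i$. Then
$$\sum_{j\ne k}\Gamma_{kj}\ge G+(m-2)\,2G-o(1).$$
Since $m\ge3$ and $G>0$, this eventually exceeds $(m-1)G$. Take a fit for which it does. Copy it by exchanging the names $i$ and $k$, both for states and for agent $a$'s actions, and by sending all actions of the other agents to their greedy actions. The new greedy action of agent $a$ is $k$.

The payoff (3) is invariant under the exchange. So the new table $T'$ satisfies $\sum_{j\ne i}\Gamma_{ij}(T')=\sum_{j\ne k}\Gamma_{kj}(T)$. Also $C=0$, so (6) holds.

### C.3. Every Pair in $\mathcal P$ Has Equal Entries

Now $\delta^k_s$ does not depend on $s$, so (7) gives $\Gamma^*\le0$. Copy the fit $(Q^\circ,h^\circ)$ as follows.

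- Send state $i$ to $s_1$, and every other state to $s_2$. This is allowed because $z^a(s_1)=z^a(s_2)$.
- Send agent $a$'s action $i$ to $v_1^a=v_2^a$, and its other actions to $h^{\circ a}(s_1)$.
- In a state sent to $s_l$, send the incumbent action of each agent $b\ne a$ to $v_l^b$, and its other actions to $h^{\circ b}(s_l)$.
- Let every agent's new greedy action be any non-incumbent action.

For every $j\ne i$, the difference $T(j)-T(i)$ equals $D_1$ in state $i$ and $D_2$ elsewhere. The left side of (6) is therefore
$$(m-1)\big[2L(D_1-D_2)-D_1^2-(m-1)D_2^2\big]-C(Q).$$
The fit does not depend on $L$, and $D_1>D_2$. So this quantity is positive for all large $L$, and (6) holds. ∎

## D. Proof of Theorem 2

### D.1. Preference for Skewed Payoffs

Take the agent $a$ from Lemma 2. For a mixer set $H$ and $x\le x'$, let
$$\mathcal D(H,x,x')=\{f(x',y)-f(x,y):f\in H,\ y\in\mathbb R^{n-1}\}\subset[0,\infty),$$
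where the first argument is agent $a$'s utility. In this appendix, $\mathcal P$ is the set of pairs $\delta\le\delta'$ that lie in a common set $\mathcal D(H,x,x')$. It contains $(0,0)$. By Lemma 2, it also contains a pair with $\delta<\delta'$.

Define
$$G_+=\tfrac13\sup_{\mathcal P}\big[4L(\delta'-\delta)-\delta'^2-2\delta^2\big],\qquad G_-=\tfrac13\sup_{\mathcal P}\big[4L(\delta'-\delta)-2\delta'^2-\delta^2\big].$$
Both are finite. Fix $L$ so large that $G_->0$.

Suppose a pair has value $v>0$ in the definition of $G_-$. Then $\delta'-\delta\ge3v/(4L)$. Its value in the definition of $G_+$ is larger by $(\delta'^2-\delta^2)/3\ge3v^2/(16L^2)$. Letting $v\to G_-$ gives
$$G_+>G_-.\tag{9}$$

Let $\xi$ equal $-2L$ with probability $1/3$ and $L$ with probability $2/3$. Its mean is $0$ and its variance is $2L^2$. Let $\delta$ be any bounded random variable with values in one set $\mathcal D(H,x,x')$. Optimizing $\delta$ separately on the two values of $\xi$ gives
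$$\mathbb E[-2\xi\delta-\delta^2]\le G_+,\qquad \mathbb E[2\xi\delta-\delta^2]\le G_- .\tag{10}$$
Here an assignment that gives the smaller value to the favorable outcome contributes at most $0$.

### D.2. Tasks with One Acting Agent

Suppose that agent $a$ is blind, the others observe $s$, and the payoff $q_s(k)$ depends only on $k=u^a$. Let $\pi$ be agent $a$'s exploration distribution, and let $x_1,\dots,x_m$ be its utilities in a fit.

Consider the random table $T(k)=Q(s,(k,u^{-a}))$, which depends on $s$ and $u^{-a}$. If $x_j\ge x_k$, then $T(j)-T(k)\in\mathcal D(H,x_k,x_j)$. Conditioning on $u^{-a}$ shows that the loss is at least $\mathbb E\,\mathrm{Var}_\pi q-\mathrm{gain}(T)$, where
$$\mathrm{gain}(T)=\mathbb E\big[2\,\mathrm{Cov}_\pi(q,T)-\mathrm{Var}_\pi T\big].$$
With the optimal bias, equality holds when $Q$ does not depend on $u^{-a}$.

Conversely, take $(\delta,\delta')\in\mathcal P$, a nonempty set $A$ of actions and a set $E$ of states. There is a fit, independent of $u^{-a}$, whose table is $\delta'\mathbb 1_A$ on $E$ and $\delta\mathbb 1_A$ off $E$, up to the bias. To build it, give the actions in $A$ utility $x'$ and the remaining actions utility $x$. The mixer $f_s$ and the other agents' utilities then supply the required $f$ and $y$ in each state. We call this a *two-level fit*.

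### D.3. Proof of (a)

Let the state be $(\xi_1,\dots,\xi_m)$, a vector of independent copies of $\xi$, and let $q(k)=\xi_k$. Let $i$ be the incumbent.

Use a two-level fit with $A=U\setminus\{i\}$ and $E=\{\xi_i=-2L\}$. The other payoffs have mean zero and are independent of $\xi_i$. So the gain of such fits can be arbitrarily close to $w(1-w)G_+$.

Now take any fit in which $i$ is greedy and the gain is nonnegative. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Var}_\pi T\le4\,\mathbb E\,\mathrm{Var}_\pi q\le8L^2.$$
Put $\delta_k=T(i)-T(k)$ and $t_k=T(k)-\mathbb E_\pi T$ for $k\ne i$. Then
$$\mathrm{Cov}_\pi(q,T)=w\eta\sum_{k\ne i}\xi_i\delta_k+\eta\sum_{k\ne i}\xi_kt_k,\qquad \mathrm{Var}_\pi T\ge w\eta\sum_{k\ne i}\delta_k^2 .$$
By (10),
$$\mathrm{gain}(T)\le w(1-w)G_-+2\eta\,\mathbb E\sum_{k\ne i}\xi_kt_k .$$

The vector $t$ is monotone in an order fixed by the utilities $x_k$, and this order does not depend on the state. Let $\Pi$ be the Euclidean projection onto the corresponding monotone cone in $\mathbb R^{m-1}$. Then $\sum_{k\ne i}\xi_kt_k\le\|\Pi\xi\|\,\|t\|$, and $\eta\|t\|^2\le\mathrm{Var}_\pi T$.

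We use the following result of Soloff et al. (2019, Corollary 3.3). For $N$ i.i.d. variables with mean zero and variance $\sigma^2$, the projection onto the monotone cone has expected squared norm $\sigma^2\mathsf H_N$, where $\mathsf H_N=\sum_{l\le N}1/l$. Together with Cauchy–Schwarz, this gives
$$\mathrm{gain}(T)\le w(1-w)G_-+8L^2\sqrt{\epsilon\,\mathsf H_{m-1}/m}.$$
The same bound is trivial for fits with negative gain.

We have $w(1-w)\ge\epsilon(1-\epsilon)/2$ and $\mathsf H_{m-1}/m\to0$. By (9), the bound is below $w(1-w)G_+$ for all large $m$. Hence no node is an STN. ∎

### D.4. Proof of (b)

Let the state be $\xi$. Let $q(1)=-\xi$, and let $q(k)=0$ for $k\ne1$. By (4), the gain is a sum over pairs $\{j,k\}$ of terms
$$\pi_j\pi_k\,\mathbb E\big[2(q(j)-q(k))(T(j)-T(k))-(T(j)-T(k))^2\big].$$
Pairs that exclude action 1 contribute at most $0$. By (10), the pair $\{1,k\}$ contributes at most $\pi_1\pi_kG_+$, and at most $\pi_1\pi_kG_-$ if $x_k\ge x_1$.

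Two-level fits with $A=\{1\}$ and $E=\{\xi=-2L\}$ approach the gain $\pi_1(1-\pi_1)G_+$. A fit with greedy action $k\ne1$ falls short of this by at least $\pi_1\pi_k(G_+-G_-)>0$. So every transition selects action 1.

By continuity, this remains true after a small positive constant is subtracted from $q(1)$. Action 1 then has the strictly lowest expected payoff. ∎

## E. Proof of Theorem 3

Under $\pi_g$, the action $u^a$ has mean $(1-\epsilon)g^a$ and variance $\nu=\epsilon(2-\epsilon)$. Expand $b^a$ as a multilinear polynomial in the other agents' actions, and divide each term of degree $k$ by $(1-\epsilon)^k$. The resulting function $\beta_a(u^{-a})$ satisfies $\mathbb E_{\pi_g}\beta_a=b^a(g)$ for every $g$.

Put $\rho_a(u)=u^a\beta_a(u^{-a})$. By independence,
$$\mathrm{Cov}_{\pi_g}(u^a,\rho_a)=\nu\,b^a(g).$$

Take $2n+1$ equally likely states. State $(a,\sigma)$, for $\sigma=\pm1$, has payoff $\sigma Lu^a+\rho_a$. The remaining state has payoff $q_0=(2n+1)\bar Q-2\sum_a\rho_a$. The expected payoff is $\bar Q$. Let
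$$C=2\sum_a\|\rho_a\|_\infty^2+\|q_0\|_\infty^2,$$
and choose $L>\max\{1,C/(4\nu)\}$. Fix nodes $g$ and $h$, and abbreviate $b^a=b^a(g)$.

*Lower bound.* In any monotonic fit with greedy policy $h$, each $Q(s,\cdot)$ is non-decreasing in $h^au^a$. Hence $\mathrm{Cov}(h^au^a,Q(s,\cdot))\ge0$. In state $(a,-h^a)$ the residual therefore satisfies
$$\mathrm{Cov}(-h^au^a,\,r)\ge\nu(L-h^ab^a)>0.$$
By Cauchy–Schwarz, its variance is at least $\nu(L-h^ab^a)^2$. Summing over $a$ gives
$$(2n+1)\Lambda(g,h)\ge n\nu L^2-2\nu L\sum_ah^ab^a .$$

*Upper bound.* Take $\mathcal U^a(u^a)=h^au^a$. Let $\omega_a=L$ in state $(a,h^a)$, and let all other weights be zero. The residual variances are:

- $\mathrm{Var}\,\rho_a$ in state $(a,h^a)$;
- $\nu L^2-2\nu Lh^ab^a+\mathrm{Var}\,\rho_a$ in state $(a,-h^a)$;
- $\mathrm{Var}\,q_0$ in the remaining state.

Therefore
$$(2n+1)\Lambda(g,h)\le n\nu L^2-2\nu L\sum_ah^ab^a+C .$$

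The sum $\sum_ah^ab^a$ equals $n$ at $h=b(g)$ and is at most $n-2$ elsewhere. Since $4\nu L>C$, the node $b(g)$ is the unique minimizer. ∎

In the second example of Section 5, $b(g)=(g^2,-g^1)$, $\nu=0.36$ and $C=106.25$. So $L=75$ suffices.

## F. Remaining Proofs

### F.1. Proof of Proposition 2

Fix $g$, and fix a linear order on each agent's actions. For agent $a$, put $q_k=\mathcal Q(s,(k,g^{-a}))$. Let $\lambda_a(s)$ be the minimum of $\sum_k(q_k-t_k)^2$ over vectors $t$ that respect agent $a$'s order and satisfy $t_{g^a}=q_{g^a}$.

Among fits whose utilities respect these orders, the least value of $\ell_g$ is $\sum_a\mathbb E\lambda_a$. It is a lower bound by monotonicity. It is attained by a mixer that adds one non-decreasing function per agent.

Since the payoffs are i.i.d., $\mathbb E\lambda_a$ depends only on the rank of $g^a$. By Lemma 1, it suffices to show that rank two costs strictly less than rank one.

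Condition on the payoffs of the lowest $m-2$ actions, and on the unordered pair $x\ge y$ of payoffs of the top two. Let $\varphi(t)$ be the least loss on the lowest $m-2$ actions when their fitted values are at most $t$. The function $\varphi$ is non-increasing.

If $x=y$, both ranks cost $\varphi(x)$. If $x>y$, the incumbent's payoff is equally likely to be $x$ or $y$. The costs, summed over these two possibilities, are
$$\text{rank one:}\quad\min_{t\le x}\big[(y-t)^2+\varphi(t)\big]+(x-y)^2+\varphi(y),$$
$$\text{rank two:}\quad\varphi(x)+(x-y)^2+\varphi(y).$$
The first is at least the second. It is strictly larger when all the remaining payoffs equal $x$, and this event has positive probability. ∎

### F.2. Proof of Proposition 3

Suppose that $u$ shares a coordinate with $g(s)$ and that $\Delta=\mathcal Q(s,u)-\mathcal Q(s,g(s))>0$. In every fit $(Q,g)$, IGM gives $r(s,u)-r(s,g(s))\ge\Delta$. By (4),
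$$\Lambda(g,g)\ge p(s)\,w^{n+1}\eta^{n-1}\Delta^2.$$

Choose $h$ to differ from $g$ for every agent and every observation. Let $Q=\mathcal Q$, except that $Q(t,h(t))=\max_v\mathcal Q(t,v)$ in each state $t$. This pair satisfies IGM, and $h(t)$ is visited with probability $\eta^n$. So $\Lambda(g,h)=O(\eta^n)$, and $g$ is not an STN for small $\epsilon$. There are finitely many nodes, so one threshold serves for all of them. ∎

### F.3. The Trap Task for QMIX-like Architectures

Use the notation of Appendix D.2, with incumbent $i$. One can fit state $i$ exactly and use constants in the other states. This has gain
$$w(1-w)L^2/m.$$

Suppose instead that $i$ is greedy, and order the actions by utility with $i$ on top. In state $i$ we have $\mathrm{Cov}_\pi(q,T)\le0$, so this state contributes no gain.

Let $k\ne i$ have rank $l$ from the bottom, and let $B$ consist of the lowest $l$ actions. Then $T(k)$ is at least the average of $T$ over $B$. In state $k$ it follows that
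$$\mathrm{Cov}_\pi(q,T)\le\mathrm{Cov}_\pi(-L\mathbb 1_B/l,\,T).$$
So the gain in that state is at most $\mathrm{Var}_\pi(L\mathbb 1_B/l)=L^2(\eta/l-\eta^2)$. The total gain is at most
$$\big(\eta\,\mathsf H_{m-1}-(m-1)\eta^2\big)L^2/m .$$

This is smaller than $w(1-w)L^2/m$ exactly when $\mathsf H_{m-1}<(m-1)\big(1-(m-2)\eta\big)$. For $m\ge3$ and $\epsilon\le1/2$, the left side is at most $m/2$, and the right side is at least $(m-1)(m+2)/(2m)>m/2$. So there is no STN.

For $m=3$ and $\epsilon=0.2$, these bounds give
$$\Lambda(g,g)\ge\tfrac{33.5}{675}L^2,\qquad \min_h\Lambda(g,h)\le\tfrac{28}{675}L^2.$$
A bonus of $1$ on one action has standard deviation at most $\sqrt{26}/15<0.34$ under $\pi$. It therefore changes each $\sqrt\Lambda$ by less than $0.34$. With $L=40$ we obtain $\sqrt{\Lambda(g,g)}>8.57$ and $\min_h\sqrt{\Lambda(g,h)}<8.49$, so there is still no STN. ∎
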